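# Single-Index Bandits with Rough Links: The Dimension Enters the Minimax Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** For contextual bandits with arm-specific single-index rewards, Ma and Cai showed that the one-dimensional nonparametric regret rate is attainable in any fixed dimension $d$. Their theorem covers links of Hölder smoothness $\beta\ge 1/2$. We show that this threshold cannot be lowered.

For two arms, fixed $d\ge2$, $0<\beta\le1$ and every margin parameter $\alpha\ge0$, we determine the minimax regret over their class, with suitable class constants, up to a factor $n^{o(1)}$. When $\beta<1/2$ and $\alpha\beta=1$, for example, it is
$$n^{\frac{d+4\beta}{4(d+2\beta+1)}+o(1)}.$$
This exponent increases strictly with $d$ and exceeds the one-dimensional exponent already at $d=2$. If the mean links are nondecreasing and $\beta(1+\alpha)\ge1$, the general formula holds with $d-2$ in place of $d$. If all rewards are observed, it holds with $0$ in place of $d$. The dependence on the dimension is therefore a cost of exploration.

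## 1. Introduction

Nonparametric contextual bandits pay for their flexibility with a regret exponent that worsens as the dimension of the context grows. A single-index model is the usual remedy. When the mean depends on one unknown projection, regression is as easy as in one dimension [2], and one expects the same of bandits.

In rounds $t=1,\dots,n$, a policy sees a context $X_t\in\mathbb R^d$, pulls an arm $\pi_t\in[K]$, and observes the reward $Y_t^{(\pi_t)}$. Contexts and reward vectors are i.i.d. across rounds. Arm $k$ has mean $g_k(x)=f_k(v_k^\top x)$, with unknown link $f_k$ and index $v_k$. With $\Delta_k=\max_l g_l-g_k$, the regret is
$$\mathrm{Reg}(\pi)=\mathbb E\sum_{t=1}^n\Delta_{\pi_t}(X_t).$$

Ma and Cai [1] confirmed the expectation over a structured class $\mathcal P$, in which the indices can be estimated at the parametric rate. Their Theorem 5.1 assumes $d\lesssim n^{\frac{1\wedge(2\beta-1)}{2\beta+1}}$, which for fixed $d$ means $\beta\ge1/2$. The condition arises when an index error $n^{-1/2}$ is converted into a reward error $n^{-\beta/2}$, so it looks like a by-product of plug-in estimation. We show that it marks a real change in the problem.

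### 1.1 Main contribution

Define
$$\chi_{\rm link}=1-\frac{\beta(1+\alpha)}{2\beta+1},\qquad \chi_{\rm plug}=1-\frac{\beta(1+\alpha)}2,\qquad \chi_{\rm idx}(s)=\frac12-\frac{\alpha\beta}4\cdot\frac{s+2}{s+\beta(2+\alpha)},$$
and
$$\chi(s)=\max\{0,\ \chi_{\rm link},\ \chi_{\rm plug}\wedge\chi_{\rm idx}(s)\}.$$
Here $\chi_{\rm link}$ is the one-dimensional exponent obtained in [1]. The following results hold for $K=2$, fixed $d\ge2$, $0<\beta\le1$, $\alpha\ge0$ and suitable class constants.

- *The minimax exponent.* The minimax regret over $\mathcal P$ is $n^{\chi(d)+o(1)}$. For $\beta=1/4$ and $\alpha=4$, the one-dimensional exponent is $1/6$, whereas $\chi(d)=(d+1)/(4d+6)$.
- *Monotone links.* For nondecreasing links and $\beta(1+\alpha)\ge1$, the minimax regret is $n^{\chi(d-2)+o(1)}$.
- *Full feedback.* If every arm's reward is revealed after each round, the minimax regret over $\mathcal P$ is $n^{\chi(0)+o(1)}$.

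The upper bounds hold for any fixed $K$ and any class constants. Our policy knows $n,\alpha,\beta$ and these constants. The hard designs have regular index marginals, as [1] requires, but no joint density on $\mathbb R^d$.

### 1.2 Related literature

The one-dimensional rate under a margin condition comes from [3, 4]. Other single-index bandit models are studied in [5, 6]. For $\mathcal P$, the best earlier bounds we know are those of [1]. The table compares exponents for fixed $d$ and $\beta\le1$.

| | smoothness | upper bound | lower bound |
|---|---|---|---|
| [1] | $\beta\ge1/2$ | $\chi_{\rm link}\vee0$ | $\chi_{\rm link}$ if $\alpha\beta\le1$ |
| [1] | $\beta<1/2$ | none stated | $\chi_{\rm link}$ if $\alpha\beta\le1$ |
| This paper | $0<\beta\le1$ | $\chi(d)$ | $\chi(d)$ |

Our lower bound uses hypotheses that must be tested one at a time. This obstruction is familiar in active learning [7, 8, 9] and in contextual bandits [10]. Here the number of such hypotheses is governed by a version of the *minimal distance problem*, which arose from Heilbronn's triangle problem. Its planar exponent was determined by Cohen, Pohoata and Zakharov [12] and by Pohoata [13]. We need the point–hyperplane analogue as a tool, and include a proof built on their methods.

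From [1] we take rank-based index estimation, the use of two nested active sets, and the idea of perturbing means without changing rank comparisons. Our selection procedure tracks pairs of conflicting hypotheses, as in [7], and uses the implicit-exploration weights of [11].

### 1.3 Organization

Section 2 gives the model, Section 3 two tools, and Section 4 the policy. Section 5 states the regret bounds and Section 6 lists open questions. The proofs are in Appendix A.

### 1.4 Notation

Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, may depend on $d,K,\alpha,\beta$ and the class, but not on $n$. The notation $\widetilde O$ hides powers of $\log n$, and $n$ is always large. We split $x=(x^1,\tilde x)\in\mathbb R\times\mathbb R^{d-1}$. The *mass* $P_X(E)$ of a set is its probability under the context law, whose support is $\mathcal X$.

## 2. Bandits with Rough Single-Index Rewards

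Put $U_k=v_k^\top X$, $S_k(\delta)=\{x\in\mathcal X:\Delta_k(x)\le\delta\}$ and $Q_k=S_k(0)$. For independent copies of $(U_k,Y^{(k)})$, let
$$\psi_k(u,u')=\tfrac12\mathbb E[\operatorname{sgn}(Y-Y')\mid U=u,\ U'=u'].$$
A set $I\subseteq\mathbb R$ is *regular at radius $r$* if $\mathrm{Leb}(I\cap[u-r,u+r])\ge cr$ for all $u\in I$.

The next definition restates [1, Definition 4.3] for $\beta\le1$. Each $c$ or $C$ in it is a separate fixed constant.

**Definition 2.1.** The class $\mathcal P$ consists of the instances satisfying the following for every arm $k$.

- **(A1)** The index lies in a known compact set $\mathcal V\subset\{v:v^1=1\}$. The law of $Y^{(k)}$ given $X$ depends only on $U_k$, and its residual is conditionally sub-Gaussian with a fixed constant. The link $f_k:\mathbb R\to[0,1]$ satisfies $|f_k(u)-f_k(u')|\le L|u-u'|^\beta$. For $u\ge u'$ in the support of $U_k$, we have $\psi_k(u,u')\ge0$, and $\psi_k(u,u')\ge c(u-u')$ if $u-u'\le c$.
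- **(A2)** $\|X\|\le C_X$, and the density of $X^1$ given $\tilde X$ is at most $C$. The set $v_k^\top\mathcal X$ is regular at all radii $r\le r_0$, and on it the density of $U_k$ lies in $[c,C]$.
- **(A3)** $\mathbb P(X\in Q_k\mid\tilde X,Y^{(k)})\ge c$. Both unconditionally and given $X\in Q_k$, we have $\mathrm{Cov}(\tilde X)\succeq cI$, and the density of $U_k$ given $\tilde X$ is at least $c$ on a common interval of length at least $c$.
- **(A4)** For $n^{-\beta/(2\beta+1)}\le\delta\le\delta_1$, the set $v_k^\top S_k(\delta)$ is regular at all radii $r\in(c_{\sf m}n^{-1/(2\beta+1)},c_{\sf m}\delta^{1/\beta}]$. On this set, the density of $U_k$ given $X\in S_k(\delta)$ is at least $c$.
- **(A5)** $\mathbb P(0<\Delta_l(X)\le\delta\text{ for some }l)\le C\delta^\alpha$ for $0<\delta\le\delta_0$.

Let $\mathcal P^\uparrow$ be the subclass with nondecreasing links. Write $\mathcal R_n(\cdot)$ for the minimax regret and $\mathcal R_n^{\rm full}(\cdot)$ for its full-feedback counterpart.

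Conditions (A2)–(A4) give a constant $c_1>0$ such that
$$\mathbb P\big(X\in S_k(\delta),\ |U_k-v_k^\top x|\le r\big)\ge c_1r\qquad\text{for all }x\in S_k(\delta). \tag{1}$$
This holds for $(\delta,r)$ as in (A4), and also for $\delta\ge1$ and $r\le r_0$.

## 3. Separated Configurations and Index Estimation

Let $\mathsf N(\delta)$ be the largest number of pairs $(\theta_i,z_i)$ of vectors in the unit ball of $\mathbb R^{d-1}$ such that
$$|z_i^\top(\theta_j-\theta_i)|\ge\delta\qquad(i\ne j).$$
Define $\mathsf N^\uparrow(\delta)$ by the stronger requirement $z_i^\top(\theta_j-\theta_i)\le-\delta$.

Each pair is a point together with a hyperplane through it that avoids all the other points. In the bandit problem, the points are candidate indices. A hyperplane corresponds to a context at which only its own candidate predicts a high reward.

**Proposition 3.1.** For fixed $d\ge2$, as $\delta\to0$,
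$$\mathsf N(\delta)=\delta^{-d/2+o(1)},\qquad \mathsf N^\uparrow(\delta)\asymp\delta^{-(d-2)/2}.$$

For $d=3$, the first statement is the result of [12, 13]. The second is classical convex geometry, going back to [14].

The second tool is a version of [1, Theorem 3.5] that tolerates the loss of a small part of the optimal region. Fix a $1/n$-net $\mathcal V_n$ of $\mathcal V$ with $n^{O(1)}$ points. Suppose the reward of arm $k$ is observed whenever the context falls in a fixed set $D$. Han's estimator [15], computed over $T$ rounds, is
$$\hat v_k\in\arg\max_{v\in\mathcal V_n}\sum_{i\ne j}\mathbf 1_D(X_i)\mathbf 1_D(X_j)\operatorname{sgn}(Y_i-Y_j)\operatorname{sgn}\big(v^\top(X_i-X_j)\big). \tag{2}$$

**Proposition 3.2.** There is $c_*>0$ such that, for instances in $\mathcal P$, if $P_X(Q_k\setminus D)\le c_*$ and $2\le T\le n$, then $\|\hat v_k-v_k\|\le C\sqrt{\log n/T}$ with probability at least $1-n^{-3}$.

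## 4. A Policy That Tests Indices by Paired Pulls

Fix $\kappa\ge0$ with $\mathsf N(\delta)\lesssim1+\delta^{-\kappa}$. For $\mathcal P^\uparrow$, require this only of $\mathsf N^\uparrow$. The policy runs epochs indexed by $T=2,4,8,\ldots\le n$, with parameters
$$R=T^{\chi(2\kappa)},\qquad \delta_T=(R/T)^{1/(1+\alpha)},\qquad \epsilon=C\sqrt{\log n/T}.$$

Each epoch inherits sets $D_1^\circ,\dots,D_K^\circ$ covering $\mathbb R^d$, initially all equal to $\mathbb R^d$. The *default rule* pulls the first $k$ with $X_t\in D_k^\circ$. To *sample arm $k$ on $D$* is to pull $k$ when $X_t\in D$ and follow the default rule otherwise. The default rule is also used while waiting and after the last epoch. Let $\Lambda$ be a large constant.

**Algorithm 1 (one epoch).**

1. For each $k$, sample arm $k$ on $D_k^\circ$ for $T$ rounds and compute (2). Set $D_k=D_k'=\mathbb R^d$.
2. For $w=\Lambda^{-1},\Lambda^{-2},\dots$, while $w\ge\delta_T\log n$, run Algorithm 2 for every $k$ to obtain $\hat g_k$. For $x\in D_k'$, put $\hat\Delta_k(x)=\max_{l:x\in D_l'}\hat g_l(x)-\hat g_k(x)$. Then update simultaneously
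$$D_k\leftarrow\{x\in D_k':\hat\Delta_k(x)\le7w\},\qquad D_k'\leftarrow\{x\in D_k':\hat\Delta_k(x)\le3w\}.$$
3. Set $D_k^\circ\leftarrow D_k$.

**Algorithm 2 (estimating arm $k$ to accuracy $w$).** Define $h$ by $L(5h)^\beta=w/20$, and put $\rho=R/(Tw)$. Let $V$ be the set of points of $\mathcal V_n$ within $\epsilon$ of $\hat v_k$. If $\chi(2\kappa)\ge\chi_{\rm plug}$, instead take $V=\{\hat v_k\}$ and return its fit after Step 1.

*Step 1: fit every candidate.* Sample arm $k$ on $D_k$ for $\lceil C\log n/(hw^2)\rceil$ rounds. For $v\in V$, define the window
$$C_v(x)=\{x'\in D_k:\ |\lfloor v^\top x'/h\rfloor-\lfloor v^\top x/h\rfloor|\le2\}.$$
A window is *full* if it receives at least a fraction $c_1h/4$ of these contexts. Let $G_v=\{x\in D_k':C_v(x)\text{ is full}\}$. On $G_v$, let $F_v(x)$ be the average reward in $C_v(x)$. Elsewhere set $F_v=0$.

*Step 2: find conflicts.* Observe $\lceil C\log n/\rho\rceil$ further contexts. Call a set *large* if its empirical mass is at least $2\rho$. Remove $v$ from $V$ if $D_k'\setminus G_v$ is large. An ordered pair $(u,v)$ of remaining candidates is an *edge* if
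$$W_{uv}=\{x\in G_u\cap G_v:F_u(x)>F_v(x)+w/2\}$$
is large. If there are no edges, return any remaining $F_v$.

*Step 3a, used if $Tw^\alpha\le R^2$.* Sample arm $k$ on $D_k$ for $\lceil C\log n/(\rho w^2)\rceil$ rounds. Candidate $u$ wins the edge $(u,v)$ if the sum of $Y-(F_u(X)+F_v(X))/2$ over the samples in $W_{uv}$ is positive. Otherwise $v$ wins. Return the fit of a candidate that loses no edge.

*Step 3b, used if $Tw^\alpha>R^2$.* Put $N=C(1+(\epsilon/h)^\kappa)$ and $\gamma=cw/(N\log n)$. Start with scores $Z(v)=0$, and repeat the following $\lceil C\log n/(\gamma w)\rceil$ times.

1. Draw an edge $(u,v)$ with probability proportional to $e^{-Z(u)-Z(v)}$. Choose one endpoint uniformly as the *witness*, and let $\mu$ be the law of the witness.
2. Wait for a context $x\in W_{uv}$, and then for a context $y$ in the witness's window at $x$. Pull arm $k$ at both.
3. Put $(x^+,x^-)=(y,x)$ if the witness is $u$, and $(x,y)$ otherwise. Denote the corresponding rewards by $Y^\pm$.
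4. Let $I=\{v'\in V:|v'^\top(x^+-x^-)|\le4h\}$, omitting the absolute value for $\mathcal P^\uparrow$. With $\eta=\gamma/(\gamma+\mu(I))$, add
$$\eta(Y^+-Y^--w/10)-\sigma_0^2\eta^2$$
to each score in $I$. Here $\sigma_0^2$ is a sub-Gaussian variance proxy for the residuals.

Return the fit of a candidate with the smallest score.

If an instruction is undefined, the policy acts arbitrarily. The idea of Step 3b is that a reward difference between two contexts counts against every index that gives them nearly the same projection, whatever its link.

## 5. Optimal Rates for the Regret

### 5.1 Regret upper bound

**Theorem 5.1.** Fix $K,d\ge2$, $0<\beta\le1$, $\alpha\ge0$ and the constants of $\mathcal P$. Then
$$\mathcal R_n(\mathcal P)\le n^{\chi(d)+o(1)},\qquad \mathcal R_n(\mathcal P^\uparrow)\le n^{\chi(d-2)+o(1)},\qquad \mathcal R_n^{\rm full}(\mathcal P)\le n^{\chi(0)+o(1)}.$$

### 5.2 Regret lower bound

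**Theorem 5.2.** Let $K=2$, and fix $d\ge2$, $0<\beta\le1$, $\alpha\ge0$ and $L>0$. Suppose $\mathcal V$ contains every $(1,\theta)$ with $\|\theta\|\le1$. The remaining constants of $\mathcal P$ can be chosen, independently of $n$, so that
$$\mathcal R_n(\mathcal P)\ge n^{\chi(d)-o(1)},\qquad \mathcal R_n^{\rm full}(\mathcal P)\ge n^{\chi(0)-o(1)}.$$
If $\beta(1+\alpha)\ge1$, then also $\mathcal R_n(\mathcal P^\uparrow)\ge n^{\chi(d-2)-o(1)}$.

The construction for $\mathcal P$ uses peaks of width $h$ and height $A=h^\beta$. A ball of radius $n^{-1/2}$ holds about $N=(n^{-1/2}/h)^{d/2}$ indices that must be tested separately. Testing them all costs $N/A$, while missing the right one costs $nA^{1+\alpha}/N$. Balancing these costs gives $\chi_{\rm idx}(d)$.

To read the formula for $\chi$, note that
$$\chi_{\rm plug}-\chi_{\rm idx}(s)=\frac{2-\beta(2+\alpha)}4\Big(1+\frac{\alpha\beta}{s+\beta(2+\alpha)}\Big),\qquad \chi_{\rm idx}(0)=\frac1{2+\alpha}. \tag{3}$$

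**Corollary 5.3.** In the setting of Theorem 5.2, the minimax exponent over $\mathcal P$ is $\chi_{\rm link}\vee0$ if $\beta\ge1/2$ or $\alpha\beta\le1/2$. If $\beta<1/2$ and $1\le\alpha\beta<2-2\beta$, it is $\chi_{\rm idx}(d)$, which exceeds $\chi_{\rm link}\vee0$ and increases strictly with $d$.

Indeed, $\beta\ge1/2$ gives $\chi_{\rm plug}\le\chi_{\rm link}$, and $\alpha\beta\le1/2$ gives $\chi_{\rm idx}\le1/2\le\chi_{\rm link}$. In the last case, $\chi_{\rm idx}$ is strictly increasing and $\chi_{\rm plug}>\chi_{\rm idx}(d)>\chi_{\rm idx}(0)\ge\chi_{\rm link}$.

## 6. Discussion

Three questions remain open here.

1. Does the dimension still enter the exponent when the contexts have a regular joint density?
2. What is the exponent for monotone links when $\beta(1+\alpha)<1$? In that range we prove only an upper bound.
3. Can $\chi(d)$ be attained with $O(\log n)$ policy updates, as in [1]? Step 3b is fully sequential.

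## Appendix A. Proofs

Auxiliary notation is local to each subsection.

### A.1 Proof of Proposition 3.1

Put $q=d-2$. The case $q=0$ is immediate, so assume $q\ge1$.

**Normal form.** Keep the pairs for which the coordinate of $z_i$ with largest absolute value has the most common position and sign. After a signed permutation of coordinates and an enlargement of each $z_i$, we have
$$\theta_i=(x_i,t_i),\qquad z_i=(-y_i,1),\qquad x_i,y_i\in[-1,1]^q.$$
This keeps a constant fraction of the pairs and does not reduce the separation. Call $\omega=(x,y,t)$ a *flag*, and write
$$\langle\omega,\omega'\rangle=t'-t-y^\top(x'-x)=z^\top(\theta'-\theta).$$

**The one-sided problem.** The flags $(x,-2x,-|x|^2)$ satisfy $\langle\omega,\omega'\rangle=-|x'-x|^2$. A grid of mesh $C\sqrt\delta$ gives the lower bound.

Conversely, enlarge the $z_i$ to unit vectors. Each is an outer normal to $\mathrm{conv}\{\theta_j\}$ at $\theta_i$, so $\theta_i+z_i$ lies on the boundary of the unit neighbourhood of this hull. Moreover,
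$$|\theta_i+z_i-\theta_j-z_j|^2\ge4(\theta_i-\theta_j)^\top(z_i-z_j)\ge8\delta.$$
That boundary is the image of a $q$-sphere of radius $3$ under the 1-Lipschitz nearest-point map. It therefore holds $O(\delta^{-q/2})$ such points.

**Lower bound on $\mathsf N$.** This is Pohoata's construction [13] with a vector variable. Let $\mathcal O$ be the ring of integers of a totally real field of degree $r$, viewed inside $\mathbb R$. Use the flags $(x,-2x,s-x^\top x)$, where:

- $x\in\mathcal O^q$ has all conjugates bounded by $M$;
- $s\in\mathcal O$ has trace zero and all conjugates bounded by $M^2$.

Lattice-point counting gives $\asymp M^{rq+2(r-1)}$ flags. For two distinct flags,
$$\langle\omega,\omega'\rangle=s'-s-(x'-x)^\top(x'-x)\ne0,$$
because its trace is negative unless $x=x'$. This algebraic integer has norm at least $1$ in absolute value, and its conjugates are $O(M^2)$. Hence $|\langle\omega,\omega'\rangle|\gtrsim M^{-2(r-1)}$.

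Dividing $x,y$ by $CM$ and $t$ by $(CM)^2$ leaves separation $\gtrsim M^{-2r}$. Thus $\mathsf N(\delta)\gtrsim_r\delta^{-d/2+1/r}$. Totally real fields of arbitrarily large degree exist, which proves the lower bound.

**Upper bound on $\mathsf N$.** Steps 1–3 adapt the high–low inequality, rescaling and direction stability of [12]. Step 4 uses a random walk to choose the scales.

*Step 1: a Fourier estimate.* Take $M$ flags in $[0,1]^{2q+1}$, and put $b=t-y^\top x$. Let $P(r)$ be the largest number of flags whose points $(x,t)$ lie in a cube of side $r$. Define $Q(r)$ likewise for the parameters $(y,b)$. With $S(\xi)=\sum_{\omega,\omega'}e^{i\xi\langle\omega,\omega'\rangle}$, we claim that
$$\int_{1/r\le|\xi|\le2/r}|S(\xi)|\,d\xi\lesssim r^{-d/2}M\sqrt{P(r)Q(r)}\qquad(0<r\le1). \tag{4}$$

The left side equals $\sum_\omega F(y,b)$, where
$$F(y,b)=\int m(\xi)e^{-i\xi b}\sum_{\omega'}e^{i\xi(t'-y^\top x')}\,d\xi$$
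for some $m$ with $|m|\le1$, supported in the range of integration. Plancherel's identity in $b$ and the substitution $\zeta=-\xi y$ give
$$\int_{[0,2]^q\times\mathbb R}|F|^2\lesssim r^q\int_{|(\zeta,\xi)|\le C/r}\Big|\sum_{\omega'}e^{i(\zeta^\top x'+\xi t')}\Big|^2d\zeta\,d\xi\lesssim \frac{MP(r)}r.$$
For the last inequality, insert the weight $e^{-r^2|(\zeta,\xi)|^2}$ and expand the square.

The same bound holds for $r^{|\nu|}\partial^\nu F$ with $|\nu|\le q+1$, since differentiation then inserts only bounded coefficients. Sobolev's inequality on each grid cube of side $r$ yields
$$\sum_\omega|F(y,b)|^2\lesssim Q(r)\,r^{-q-1}\,MP(r)/r.$$
Cauchy–Schwarz proves (4).

*Step 2: cells.* Take a set of flags with separation $\delta$. Its points are $c\delta$-separated, so it has $\delta^{-O(1)}$ elements. Fix $\vartheta\in(0,1)$, put $\kappa=d/2+\vartheta$, and fix integers $k\ge(\kappa+2)/\vartheta$ and $H>k$. Let $\lambda$ be the largest reciprocal of an integer with $(q+1)\lambda^H\le\delta$. We let $\delta\to0$ with $k,H$ fixed.

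For $i,j\ge0$ with $i+j\le H$, an *$(i,j)$-cell* is specified by:

- a grid cube of side $\lambda^i$ containing $x$;
- a grid cube of side $\lambda^j$, with corner $y_0$, containing $y$;
- a grid interval of length $\lambda^{i+j}$ containing $t-y_0^\top x$.

All cubes and intervals are half-open. Divide each cell into *pieces* according to the grid cube of side $\lambda^{j+k}$ containing $y$.

Rescaling these three coordinates maps a cell to $[0,1)^{2q+1}$ and multiplies $\langle\cdot,\cdot\rangle$ by $\lambda^{-i-j}$. In particular, a cell with $i+j=H$ holds at most one flag.

We may assume that, in each of these $J=O(H^2)$ partitions, the nonempty parts have sizes within a factor $\lambda^{-o(1)}$ of one another. To arrange this, label each flag by the dyadic sizes of its $J$ parts and keep the most common label. This retains a fraction $f=\lambda^{o(1)}$ of the flags. Then repeatedly delete any part that retains less than $f/(2J)$ of its original size. At most half of the retained flags are deleted.

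Let $M_{i,j}$ and $M^+_{i,j}$ be the largest sizes of a cell and of a piece. Let $\Theta_{i,j}$ be the largest number of nonempty pieces in a cell. Then
$$1\le\Theta_{i+1,j}\le\Theta_{i,j}\le\lambda^{-qk},\qquad \Theta_{i,j}\le\lambda^{-o(1)}M_{i,j}/M^+_{i,j}. \tag{5}$$
Inside a rescaled $(i,j)$-cell, for $i+j+u\le H$,
$$P(\lambda^u)\lesssim M_{i+u,j},\qquad Q(\lambda^u)\lesssim M_{i,j+u}. \tag{6}$$
The second bound holds because $t-y_0^\top x=b+O(\lambda^u)$ whenever $|y-y_0|\lesssim\lambda^u$.

Call the site $(i,j)$ *stable* if $i+j+k\le H$ and $\Theta_{i+k,j}\ge\lambda\Theta_{i,j}$. Apply (5) along each residue class of $i$ modulo $k$. For each $j$, at most $qk^2+k$ sites are unstable.

*Step 3: at every stable site, some integer $1\le u\le H-i-j$ satisfies*
$$M_{i+u,j}M_{i,j+u}\ge\lambda^{2\kappa u}M_{i,j}^2. \tag{7}$$

Suppose not, and rescale a cell holding $M=M_{i,j}$ flags. Fix a smooth even probability density $\varphi$, positive exactly on $(-1,1)$, and put
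$$B(r)=\frac1{M^2r}\sum_{\omega,\omega'}\varphi\big(\langle\omega,\omega'\rangle/r\big)=\frac1{2\pi M^2}\int\hat\varphi(r\xi)S(\xi)\,d\xi.$$
Let $r_0=C\lambda^k$ and $r_1=\lambda^{H-i-j}$. The failure of (7) at $u=H-i-j$ gives $M\ge r_1^{-\kappa}$. Only diagonal terms contribute to $B(r_1)$, so $B(r_1)\lesssim r_1^{\kappa-1}\le\lambda^2$.

By (6) and the failure of (7), the integral in (4), divided by $M^2$, is
$$O(\lambda^{-\kappa}r^\vartheta)\quad\text{for }r_1\le r\le1,\qquad O\big(\lambda^{-\kappa}r_1^\vartheta(r_1/r)^{d/2}\big)\quad\text{for }r<r_1.$$
Also,
$$|\hat\varphi(r_0\xi)-\hat\varphi(r_1\xi)|\lesssim\min\{(r_0\xi)^2,\ 1,\ (r_1|\xi|)^{-d}\}.$$
Sum over dyadic frequencies, using $|S|\le M^2$ for $|\xi|\le1$. This gives $|B(r_0)-B(r_1)|\lesssim\lambda^{k\vartheta-\kappa}\le\lambda^2$. Hence $B(r_0)\lesssim\lambda^2$.

On the other hand, the cell contains at least $M/M^+$ nonempty pieces of $(i+k,j)$-cells, where $M^+=M^+_{i+k,j}$. After rescaling, each is a cube of side $\lambda^k$ with some corner $(x_0,y_0,t_0)$. Classify these pieces by $y_0$ and by the grid interval of length $\lambda^k$ containing $t_0-y_0^\top x_0$. There are $O(\Theta_{i,j}\lambda^{-k})$ classes. By Cauchy–Schwarz, $\gtrsim(M/M^+)^2\lambda^k/\Theta_{i,j}$ ordered pairs of pieces share a class.

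For such a pair, take $\omega$ in the first piece and $\omega'$ anywhere in the $(i+k,j)$-cell of the second. Then $|\langle\omega,\omega'\rangle|\le r_0/2$. Different pairs of pieces give different pairs of flags. By (5), their total number is at least
$$\lambda^{k+o(1)}M^2\frac{M_{i+k,j}}{M^+\Theta_{i,j}}\ge\lambda^{k+o(1)}M^2\frac{\Theta_{i+k,j}}{\Theta_{i,j}}\ge\lambda^{k+1+o(1)}M^2.$$
Thus $B(r_0)\ge\lambda^{1+o(1)}$, a contradiction.

*Step 4: a random walk.* Start at $(0,0)$. From $(i,j)$, move to $(i+u,j)$ or $(i,j+u)$ with equal probability, and stop when $i+j=H$. At a stable site, use a fixed $u$ satisfying (7). At an unstable site, use $u=1$; there (6) gives $M_{i+1,j}M_{i,j+1}\ge\lambda^{2d}M_{i,j}^2$.

Let $p(i,j)$ be the probability of visiting a nonterminal site. Terminal cells have size one, so summing the expected decreases of $\log M_{i,j}$ gives
$$\log M_{0,0}\le\Big(\kappa H+d\sum_{\rm unstable}p(i,j)\Big)\log(1/\lambda). \tag{8}$$

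We claim that $\sum p(i,j)^2\lesssim H/\log H$. This sum is the expected number of nonterminal sites common to two independent walks. Always advance the walk with smaller $i+j$, and the first walk in a tie. Every common site is then occupied by both walks at once. The difference $\Gamma=(i-j)-(i'-j')$ moves by fair increments $\pm u$ whose sizes total $2H$.

Let $\Phi(y)=|y|\log(6H/|y|)$ on $[-2H,2H]$, with $\Phi(0)=0$.

- A move from $\Gamma=0$ raises $\Phi(\Gamma)$ by at least $\log(6H)$.
- Any other move lowers its conditional mean by at most $Cu$. By symmetry take $\Gamma>0$. Then use $\Phi(y)\ge y\log(6H/|y|)$, with equality at $\Gamma$, and the fact that the second differences of $y\log|y|$ with step $u$ are $O(u)$.

Since $\Phi\le3H$, the claim follows.

There are $O(k^2H)$ unstable sites, so Cauchy–Schwarz bounds the sum in (8) by $O(kH/\sqrt{\log H})$. The original configuration has at most $\lambda^{-o(1)}M_{0,0}$ flags. Therefore
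$$\limsup_{\delta\to0}\frac{\log\mathsf N(\delta)}{\log(1/\delta)}\le\frac d2+\vartheta+O\Big(\frac k{\sqrt{\log H}}\Big).$$
Let $H\to\infty$ and then $\vartheta\to0$. ∎

### A.2 Proof of Proposition 3.2

Let $H_v$ be the kernel in (2) at $v_k$ minus the kernel at $v$, and put $r=\|v-v_k\|>0$. Ties in the projections have probability zero, so
$$\mathbb EH_v=4\,\mathbb E\big[\mathbf 1_D(X)\mathbf 1_D(X')\,|\psi_k(U,U')|\,\mathbf 1\{v,v_k\text{ order }X,X'\text{ differently}\}\big].$$

By (A3), the law of $(U,\tilde X)$ restricted to $Q_k$ dominates a constant multiple of $\nu=\mathrm{Leb}|_J\otimes\mathcal L(\tilde X\mid Q_k)$, for an interval $J$ of constant length. Hence $\nu(D^c)\lesssim c_*$.

For independent draws from $\mathcal L(\tilde X\mid Q_k)$, the variable $\Xi=(\tilde v-\tilde v_k)^\top(\tilde X'-\tilde X)/r$ is symmetric and bounded, with variance bounded below. So $\mathbb P(\Xi\ge c_2)\ge c_2$ for some $c_2>0$.

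Take $t=c_3r$ with a small constant $c_3\le c_2$. On the event $\{\Xi\ge c_2,\ t/2<U-U'<t\}$, the two orders differ and $\psi_k\gtrsim t$. This event has $\nu^{\otimes2}$-measure $\gtrsim t$. Its part with $X\notin D$ or $X'\notin D$ has measure at most $t\,\nu(D^c)$. For small $c_*$, it follows that $\mathbb EH_v\gtrsim r^2$.

The orders can differ only if $|U-U'|\le2C_Xr$. By (A2), $\mathbb EH_v$ and the first Hoeffding projection of $H_v$ are therefore bounded by $Cr$. Apply Hoeffding's inequality to the linear part. For the remainder use [16, Proposition 2.3]: a degenerate U-statistic of order two on $T$ observations, with kernel bounded by one, exceeds $Cx/T$ in absolute value with probability at most $Ce^{-x}$.

With probability $1-n^{-3}$, the empirical averages thus satisfy
$$|\hat H_v-\mathbb EH_v|\lesssim r\sqrt{\log n/T}+\log n/T\qquad\text{for all }v\in\mathcal V_n.$$
Compare $\hat v_k$ with the net point nearest $v_k$. For $r=\|\hat v_k-v_k\|$, this gives $r^2\lesssim r\sqrt{\log n/T}+\log n/T$. ∎

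### A.3 Proof of Theorem 5.1

We analyse each step conditionally on the past, assuming that all earlier steps succeeded. There are $O(\log^2n)$ steps. Each fails with probability $O(n^{-3})$, so failures contribute $o(1)$ to the regret. We may also run the steps to completion beyond round $n$, since this only increases the sum of the gaps.

Write $w_j=\Lambda^{-j}$ and $\rho_j=R/(Tw_j)$. We prove that there are increasing sets $B_j$, with $P_X(B_j)\le17K\rho_j$, such that after stage $j$ of an epoch,
$$S_k(w_j)\subseteq D_k'\subseteq S_k(5w_j)\subseteq D_k\subseteq S_k(9w_j)\qquad\text{on }\mathcal X\setminus B_j. \tag{9}$$
This holds at $j=0$ with $B_0=\emptyset$. Every executed stage has $\rho_j\le1/\log n$, so (9) makes Proposition 3.2 applicable in the next epoch.

Consider stage $j\ge1$, with $w=w_j$ and $\rho=\rho_j$. Since $\chi(2\kappa)\ge\chi_{\rm link}$, we have $w\ge T^{-\beta/(2\beta+1)}\log n$. For large $\Lambda$, inequality (1) applies with $\delta=5w_{j-1}$ and $r=h$.

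There is $v_*\in V$ with $2C_X\|v_*-v_k\|\le h$. In general, take the net point nearest $v_k$. If $\chi(2\kappa)\ge\chi_{\rm plug}$, then $h\gtrsim T^{-1/2}\log n$, and $\hat v_k$ itself qualifies.

**Step 1.** There are $n^{O(1)}$ windows. Chernoff and sub-Gaussian bounds show that, with the required probability:

- every window of mass at least $c_1h/2$ is full;
- every full window has mass at least $c_1h/8$;
- the average in each full window is within $w/20$ of the mean of $g_k$ on that window.

A point $x'\in C_{v_*}(x)$ satisfies $|v_k^\top(x'-x)|\le4h$. Hence $|F_{v_*}-g_k|\le w/10$ on $G_{v_*}$.

Suppose $x\in\mathcal X\cap D_k'$ lies outside $G_{v_*}\cup B_{j-1}$. Its window has mass less than $c_1h/2$ and contains all $x'\in D_k$ with $|v_k^\top(x'-x)|\le h$. By (1) and (9),
$$\mathbb P(X\in B_{j-1},\ |U_k-v_k^\top x|\le h)\ge c_1h/2.$$
By (A2), the left side has $P_X$-integral at most $ChP_X(B_{j-1})$. Markov's inequality gives $P_X(D_k'\setminus G_{v_*})\le CP_X(B_{j-1})$, with $C$ independent of $\Lambda$. For large $\Lambda$, this is less than $\rho$.

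**Step 2.** With the required probability, the large sets have mass at least $\rho$ and the others have mass at most $4\rho$. Thus $v_*$ remains. Any remaining $v$ not joined to $v_*$ by an edge satisfies
$$P_X\{x\in D_k':|F_v(x)-g_k(x)|>w\}\le16\rho. \tag{10}$$
We show that both versions of Step 3 return such a candidate.

**Step 3a.** Every edge set receives at least $C\log n/w^2$ samples. On an edge containing $v_*$, each summand has mean at least $w/4-w/10$ in favour of $v_*$. So $v_*$ wins all its edges, and no undefeated candidate is joined to it.

**Step 3b.** Fix the current scores, and write $\phi=\mu(I)$ and $\xi=g_k(x^+)-g_k(x^-)$. Averaging over the two witnesses cancels $g_k(x)$ and leaves half the difference of two window means. Hence
$$\mathbb E\xi\ge\tfrac12(w/2-w/10)=w/5. \tag{11}$$

We next show that
$$\mathbb P(\phi\le t)\le4Nt\qquad(t>0). \tag{12}$$
Draw $m=\lceil1/(2t)\rceil$ independent copies $(u_i,x_i^+,x_i^-)$ of the witness and its pair. Keep copy $i$ if $\phi_i\le t$ and no other witness lies in $I_i$. The expected number kept is at least
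$$m\,\mathbb P(\phi\le t)\,(1-(m-1)t)\ge\mathbb P(\phi\le t)/(4t).$$

Put $z_i=x_i^--x_i^+$, so that $|u_i^\top z_i|\le3h$. Distinct kept copies satisfy $|(u_l-u_i)^\top z_i|\ge h$. For $\mathcal P^\uparrow$, they satisfy $(u_l-u_i)^\top z_i\le-h$. The witnesses have first coordinate $1$ and lie in a ball of radius $\epsilon$. Dropping the first coordinate and rescaling gives a configuration as in Section 3, with separation $h/(2C_X\epsilon)$. So at most $N$ copies are kept, which proves (12).

Consequently,
$$\mathbb E\eta=\int_0^\infty\frac{\gamma\,\mathbb P(\phi\le t)}{(\gamma+t)^2}\,dt\lesssim\gamma N\log n. \tag{13}$$

If $v_*\in I$, then $\xi\le L(5h)^\beta=w/20$. For $\mathcal P^\uparrow$ this uses monotonicity. Thus $e^{Z(v_*)}$ is a supermartingale, and its final value is at most $n^3$ with probability $1-n^{-3}$.

Now let $\Psi=\sum_{\rm edges}e^{-Z(u)-Z(v)}$. Suppose an edge has $\ell\in\{0,1,2\}$ endpoints in $I$. Given the pair of contexts, its weight is multiplied in expectation by at most
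$$1-\ell\eta(\xi-w/10)+C\ell\eta^2.$$
The weighted average of $\ell$ is $2\phi$, and $\phi\eta=\gamma(1-\eta)$. By (11), (13) and the choice of $\gamma$, one repetition multiplies $\Psi$ in expectation by at most
$$1-2\gamma(\mathbb E\xi-w/10)+C\gamma\,\mathbb E\eta\le1-\gamma w/10.$$

At the end, $\Psi<n^{-6}$ with probability $1-n^{-3}$. An edge between $v_*$ and a score minimizer would force $\Psi\ge e^{-2Z(v_*)}\ge n^{-6}$. So there is no such edge.

**Completing the induction.** Form $B_j$ by adding the $K$ error sets in (10) to $B_{j-1}$. When Algorithm 2 stops after Step 1, the bound (10) follows directly from that step. For $\Lambda\ge17$, we get $P_X(B_j)\le17K\rho_j$.

Outside $B_j$, every arm with gap at most $5w$ was present in the old sets $D_k'$, and $|\hat\Delta_k-\Delta_k|\le2w$ on those sets. This proves (9).

**Regret.** The sets $D_k$ decrease within an epoch. A context in $D_k\cap(B_i\setminus B_{i-1})$ therefore has $\Delta_k\le9w_{i-1}$. With (A5), this gives, after stage $j$,
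$$\mathbb E[\Delta_k\mathbf 1_{D_k\cap B_j}]=\widetilde O(R/T),\qquad \mathbb E[\Delta_k\mathbf 1_{D_k\setminus B_j}]\lesssim w_j^{1+\alpha}. \tag{14}$$
The final accuracy is at most $\Lambda\delta_T\log n$. Thus default pulls, pulls used for (2), and pulls in the exceptional sets cost $\widetilde O(R/T)$ per round. Wald's identity extends this to steps of random length.

It remains to show that each step lasts $\widetilde O(T)$ rounds in expectation, and that its other pulls cost $\widetilde O(R)$.

Since $\chi(2\kappa)\ge\chi_{\rm link}\vee0$, every $w\in[\delta_T,1]$ satisfies
$$w^{-2-1/\beta}\le T,\qquad w^{\alpha-1-1/\beta}\le R. \tag{15}$$
These are the required bounds for Step 1.

The later steps run only when $\chi(2\kappa)<\chi_{\rm plug}$. By (3), we then have $\beta(2+\alpha)<2$ and $\chi(2\kappa)\ge\chi_{\rm idx}(2\kappa)\ge1/(2+\alpha)$. Hence $Rw\ge1$. Steps 2 and 3a last $\widetilde O(T/(Rw))=\widetilde O(T)$ rounds. The other pulls in Step 3a cost $\widetilde O(Tw^\alpha/R)=\widetilde O(R)$.

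Step 3b runs only if $Tw^\alpha>R^2$. This is impossible for $\alpha=0$, and otherwise means $w>(R^2/T)^{1/\alpha}$. The inequality $\chi(2\kappa)\ge\chi_{\rm idx}(2\kappa)$ can be written as
$$\chi(2\kappa)\,(2\kappa+2\beta+\alpha\beta)\ge\kappa+\beta-\alpha\beta\kappa/2.$$
Together these give $(T^{-1/2}w^{-1/\beta})^\kappa\le Rw$, so $N=\widetilde O(Rw)$.

Step 3b therefore makes $\widetilde O(R/w)$ paired pulls, each costing $O(w)$ outside $B_{j-1}$. Each pair takes $O(1/\rho+1/h)$ rounds on average. The expected length is thus $\widetilde O(T+Rw^{-1-1/\beta})$. By (15),
$$Rw^{-1-1/\beta}\le R^2w^{-\alpha}<T.$$

Summing over stages and epochs, and adding the final use of the default rule, gives regret $\widetilde O(n^{\chi(2\kappa)})$. Proposition 3.1 allows $\kappa\downarrow d/2$ for $\mathcal P$ and $\kappa=(d-2)/2$ for $\mathcal P^\uparrow$.

Under full feedback, set $\kappa=0$, always play the default rule, and always select by Step 3a. Only the bounds on the lengths are then needed. They give regret $\widetilde O(n^{\chi(0)})$. ∎

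### A.4 Proof of Theorem 5.2

Let $h\to0$, and put
$$A=h^\beta,\qquad m=\lceil h^{\alpha\beta-1}/100\rceil,\qquad \varpi=\tfrac12(1\wedge h^{\alpha\beta-1}),\qquad c_l=\frac l{4m}\quad(l\in[m]).$$
Then $\varpi mh\asymp A^\alpha$ and $mh\le1/50$. Take $\epsilon\ge0$ with
$$\epsilon=o(A),\qquad m\epsilon=o(1). \tag{16}$$
Let $p=d-1$. Take pairs $(\theta_i,z_i)$, $i\in[N]$, with $\|\theta_i\|\le\epsilon$, $z_i\in[-1,1]^{p-1}\times\{1\}$ and separation at least $2h$.

**Design.** Write $O=\{6\le|x^1|\le10\}$. Draw $\tilde X$ from the following table, and then draw $X^1$ uniformly from the listed set.

| $\tilde X$ | probability of each | set for $X^1$ |
|---|---|---|
| $0$ | $(1-\varpi)/d$ | $[-11,-5]\cup[-\frac12,\frac12]\cup[5,11]$ |
| $e_1,\dots,e_{p-1}$ | $(1-\varpi)/d$ | $O$ |
| $2e_p$ | $(1-\varpi)/d$ | $O\cup[-\frac32,-\frac12]$ |
| $z_i$, $i\in[N]$ | $\varpi/N$ | $O\cup\bigcup_lJ_{il}$ |

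Here $J_{il}=c_l-\theta_i^\top z_i+[-h/2,h/2]$. The *probe sets* $E_{il}=J_{il}\times\{z_i\}$ are disjoint, and $E_i=\bigcup_lE_{il}$ has mass $\asymp A^\alpha/N$.

**Rewards.** Let $\mathsf F(r,t)$ put masses
$$\tfrac12\,(1-r+t,\ \ r-t,\ \ 1-r-t,\ \ r+t)\qquad\text{on}\qquad(0,\ \tfrac15,\ \tfrac25,\ 1).$$
Its mean is $(1+2r+t)/5$. Independent draws from $\mathsf F(r,t)$ and $\mathsf F(r',t')$ satisfy $\mathbb E\operatorname{sgn}(Y-Y')=(r-r')/2$. Thus $t$ changes the mean but not the rank comparison.

Use the bump $b(u)=(h-|u|)_+^\beta$ for $\mathcal P$, and the step $b(u)=(h-(-u)_+)_+^\beta$ for $\mathcal P^\uparrow$. An instance is specified by $\|\theta\|\le\epsilon$ and $\tau\in\{0,1\}^m$. Its indices are $v_1=(1,\theta)$ and $v_2=(1,e_p)$. Define
$$\ell_1(u)=u,\qquad t_1(u)=\sum_lb(u-c_l-2h\tau_l),$$
$$\ell_2(1+u)=u+\operatorname{sgn}(u)(|u|-2)_++A/4,\qquad t_2(1+u)=\sum_lb\Big(u-c_l-\frac1{8m}\Big).$$
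Hold all four functions constant outside $[-13,13]$. For a small constant $\sigma>0$, give arm $k$ the law
$$\mathsf F\big(\tfrac12+\tfrac52\sigma\ell_k(U_k),\ 5\sigma t_k(U_k)\big).$$
Its link is $f_k=\frac25+\sigma(\ell_k+t_k)$, and all four reward probabilities are bounded below.

**Gaps.** We have $0\le t_k\le1/50$. For steps this follows from $mA\le1/50$, which is where $\beta(1+\alpha)\ge1$ is used. Evaluating $\ell_1(U_1)-\ell_2(U_2)$ shows that:

- arm 1 leads by at least $\sigma/2$ when $x^1\le-5$, and on the central interval for $\tilde x=0$;
- arm 2 leads by at least $\sigma/2$ when $x^1\ge5$, and on the central interval for $\tilde x=2e_p$.

On $E_{il}$, condition (16) gives
$$(g_1-g_2)/\sigma=b(o_{il}+y)-A/4+o(A),\qquad o_{il}=(\theta-\theta_i)^\top z_i-2h\tau_l,\qquad |y|\le h/2.$$
If $o_{il}=0$, arm 1 leads by at least $\sigma A/8$. If $o_{il}\le-2h$, or if $|o_{il}|\ge2h$ in the bump case, arm 2 leads by at least $\sigma A/8$. Every instance used below has one of these two behaviours on each probe set.

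**Membership in the class.**

*(A1).* The bumps have disjoint supports, so their sum has Hölder constant at most $2$. For steps, an increment over a distance $r\le1$ is at most $(4mr+2)(A\wedge r^\beta)\le3r^\beta$. A small $\sigma$ therefore gives Hölder constant at most $L$. For $u\ge u'$ in the support,
$$\psi_k(u,u')=\tfrac58\sigma\big(\ell_k(u)-\ell_k(u')\big)\ge\tfrac58\sigma(u-u').$$
The links built from steps are nondecreasing.

*(A2).* The design is bounded and all conditional densities are at most $1/8$. The two types $\tilde X=0$ and $\tilde X=2e_p$ already cover the support of each $U_k$, by intervals of length at least one and with density bounded below.

*(A3).* For every value of $\tilde X$, the index $U_1$ has density at least $1/13$ on $[-9,-7]$, where arm 1 is optimal. The same holds for $U_2$ on $[8,10]$, where arm 2 is optimal. Since the reward probabilities are bounded below, so is $\mathbb P(X\in Q_k\mid\tilde X,Y^{(k)})$. The points $0,e_1,\dots,e_{p-1},2e_p$ are affinely independent and have probabilities bounded below, also given $Q_k$. This gives the covariance bounds.

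*(A4).* For $0\le\delta\le\sigma/4$,
$$v_1^\top S_1(\delta)=[-11,-5]\cup[-\tfrac12,\tfrac12],\qquad v_2^\top S_2(\delta)=[\tfrac12,\tfrac32]\cup[5,12].$$
The types $0$ and $2e_p$ supply the density lower bounds.

*(A5).* Gaps below $\sigma/2$ occur only on the probe sets. These have total mass $O(A^\alpha)$ and gaps at least $\sigma A/8$.

**A two-point bound.** We use the inequality $\mathbb P(F)+\mathbb P'(F^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P,\mathbb P')}$ [17, Lemma 2.6]. Suppose two of our instances have opposite optimal arms on a union $E$ of probe sets, and the divergence between their histories is $O(1)$. Apply the inequality in each round, conditionally on $X_t\in E$. The sum of their regrets on $E$ is then
$$\gtrsim nA\,P_X(E). \tag{17}$$
The divergence from one observation is at most a constant times the squared change in $(r,t)$.

**The link term.** Take $N=1$, $\epsilon=0$, $z_1=e_p$ and $h=n^{-1/(2\beta+1)}$. Flipping $\tau_l$ reverses the optimal arm on $E_{1l}$. It changes $t_1$ by at most $A$ on an interval of length $4h$, so the divergence is $O(nhA^2)=O(1)$, even under full feedback.

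Averaging (17) over $\tau$ and summing over $l$ gives regret $\gtrsim nA^{1+\alpha}=n^{\chi_{\rm link}}$. With $h=1/\log n$ instead, the first round alone gives $n^{-o(1)}$.

**The index term.** Choose $0<\kappa<d/2$ for $\mathcal P$, $\kappa=(d-2)/2$ for $\mathcal P^\uparrow$, and $\kappa=0$ for full feedback. Put
$$\epsilon=n^{-1/2},\qquad h=\tfrac12n^{-\nu},\qquad \nu=\frac12\vee\frac{\kappa+1}{2\kappa+\beta(2+\alpha)}.$$

If $\kappa=0$ or $\nu=1/2$, take $N=1$, $z_1=e_p$, $\theta_1=0$ and $\theta_0=-2he_p$. Otherwise, Proposition 3.1 and the normal form in A.1 supply pairs indexed by $0,\dots,N$, with $N\asymp(\epsilon/h)^\kappa$ and separation $2h$. For $\mathcal P^\uparrow$ the separation is one-sided. Only the pairs $1,\dots,N$ enter the design.

In all cases, substitution gives
$$\min\{N/A,\ nA^{1+\alpha}/N\}\asymp n^{\chi_{\rm plug}\wedge\chi_{\rm idx}(2\kappa)}. \tag{18}$$
We may assume this exponent exceeds $\chi_{\rm link}$. Then $\chi_{\rm link}<1/2$, so $\alpha\beta>1/2$. Also $nA^{1+\alpha}$ has a larger exponent than $n^{\chi_{\rm link}}$, so $\nu<1/(2\beta+1)$. Hence $\beta\nu<1/2$ and $(1-\alpha\beta)\nu<1/2$, which proves (16).

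Let $\mathbb P_j$ be the instance with $\theta=\theta_j$ and $\tau=0$. Under $\mathbb P_0$, arm 2 is optimal on every probe set. Under $\mathbb P_j$ with $j\ge1$, the optimal arm changes exactly on $E_j$.

The values of $t_1(U_1)$ under these two instances differ only on $E_j$. In particular, the contexts with $\tilde x=0$ carry no information about $\theta$. The values of $\ell_1(U_1)$ differ by $O(\epsilon)$. If $n_j$ counts the pulls of arm 1 on $E_j$, then
$$\mathrm{KL}(\mathbb P_0,\mathbb P_j)\lesssim n\epsilon^2+A^2\,\mathbb E_0n_j=1+A^2\,\mathbb E_0n_j.$$

If $\mathbb E_0n_j>A^{-2}$ for every $j\in[N]$, the regret under $\mathbb P_0$ is $\gtrsim N/A$. Otherwise some $j$ has bounded divergence, and (17) gives regret $\gtrsim nA^{1+\alpha}/N$ under $\mathbb P_0$ or $\mathbb P_j$. Under full feedback, $N=1$ and the divergence is $O(1+nA^{2+\alpha})=O(1)$, so (17) applies directly.

Thus (18) is a lower bound in each setting. Letting $\kappa\uparrow d/2$ for $\mathcal P$ completes the proof. ∎
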